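# Sharp Rates for Discounted Reach-Avoid Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning methods for reach-avoid problems discount time in order to obtain a contractive Bellman equation. Hsu, Rubies-Royo, Tomlin and Fisac showed that the resulting sets are conservative and grow with the discount factor $\gamma$, but gave no bound on what is lost. We determine this loss for arbitrary two-player dynamics with a bounded constraint set in $\mathbb R^n$. Discounting never costs more than tightening the problem by $O((1-\gamma)^{1/(n+1)})$, and the exponent improves to $2/(n+3)$ when an additive disturbance is present. Outside an arbitrarily small set of tightening levels, and for $n\ge2$, the error is $O((1-\gamma)^{2/(n+1)})$ in volume and $O((1-\gamma)^{2/(n(n+1))})$ in Hausdorff distance. All four exponents are optimal in the worst case, already for Lipschitz systems. We also give a necessary and sufficient condition for Hausdorff convergence, which corrects the published one. Finally, for the later backups that are exact at infinite precision, we determine what survives at finite precision, with a matching lower bound for every monotone contractive backup.

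## I. Introduction

A robot that must complete a task without violating its constraints needs to know from which states this is possible. These states form the reach-avoid set. In high dimension it is often learned by temporal-difference methods, which rely on a discount factor $\gamma<1$. The designer must then choose $\gamma$ without knowing how much of the set that choice gives up.

Discounted formulations of safety problems were introduced in [2], [3]. Hsu et al. [1] extended the latter to reach-avoid problems. Their main theorem states that the discounted sets are nested under-approximations of the reach-avoid set, and that under a nondegeneracy condition they converge to it in Hausdorff distance. It concerns one player and provides no rate.

Subsequent work changed the backup. Li et al. [4], [5] gave a contraction for two-player games whose fixed point has the correct sign for every $\gamma\in(0,1)$, when the target and constraint sets are open. Related exact formulations appear in [6], [7]. These values decay exponentially in the time needed to reach the target, so exactness requires infinite precision. Theiler and Kantaros [8] showed, for safety values, that at a given precision every stationary contraction has a finite horizon. This leaves open which states lie beyond that horizon. For stochastic systems, Xue and Ong [9] obtain one discount factor valid on a whole compact initial set, by a compactness argument that gives no rate.

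A separate line of work compares a system with a slightly perturbed copy. Fränzle [10] used noise and boundedness to make reachability iterations terminate. Liu [11] and Li and Liu [12] developed synthesis methods that succeed whenever the perturbed problem is solvable. We borrow this form of comparison. The packing argument behind it bounds the horizon by $O(\delta^{-n})$ for a perturbation of size $\delta$, and we claim no novelty for that bound.

*Contribution.* We replace the main theorem of [1] with a quantitative one that covers games and assumes no continuity, controllability or nondegeneracy (Theorem 1). The key step is a packing of lenses in place of balls. It lowers the horizon from $\delta^{-n}$ to $\delta^{-(n+1)/2}$ for every positive disturbance radius, and, for $n\ge2$, to $\delta^{-(n-1)/2}$ at almost every tightening level. We show that the resulting rates are optimal (Theorem 2). We then extend the exactness theorem of [4], [5] to finite precision and show that no monotone contractive backup has a better worst-case order in the disturbance radius (Theorem 3). To our knowledge these are the first matching upper and lower rates for discounted reach-avoid sets.

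## II. Background

### A. Reach-Avoid Games and Their Tightenings

Consider the system
$$s_+=F(s,u,d)+w,\qquad s\in\mathbb R^n,\quad u\in\mathcal U,\quad d\in\mathcal D,\quad |w|\le\rho .$$
The controller chooses $u$, and an adversary then chooses $d$ and $w$. The nonempty sets $\mathcal U,\mathcal D$ and the map $F$ are arbitrary, and $|\cdot|$ is the Euclidean norm. The setting of [1] is $\rho=0$ with $\mathcal D$ a singleton.

The target is $\{l\le0\}$ and the constraint set is $\{g\le0\}$. Our only standing assumption is that the margins $l,g$ and the constraint set are bounded. We choose units so that $l,g$ take values in $[-1,1]$ and $\{g\le0\}\subseteq\mathbb B(0,1)$, where $\mathbb B$ denotes a closed ball. For $m\ge0$, put
$$h=\max\{l,g\},\qquad \mathcal K_m=\{g\le-m\},\qquad \mathcal G_m=\{h\le-m\}.$$

The *reach-avoid set* $\mathcal{RA}(\rho,m)$ consists of the states from which some feedback strategy brings every trajectory to $\mathcal G_m$ in finite time without leaving $\mathcal K_m$. The original problem is $m=0$. The set shrinks as $\rho$ or $m$ grows, and is empty for $m>1$. Define
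$$E_\rho(A)=\{x:\mathbb B(x,\rho)\subseteq A\},\qquad \operatorname{Pre}_\rho(A)=\{s:\exists u\ \forall d,\ F(s,u,d)\in E_\rho(A)\}.$$
Then $\mathcal{RA}(\rho,m)$ is the smallest set $A$ with
$$\mathcal G_m\cup\big(\mathcal K_m\cap\operatorname{Pre}_\rho(A)\big)\subseteq A. \tag{1}$$
Indeed, it satisfies (1), and from outside any such $A$ the adversary can keep the state outside $A$ until it has left $\mathcal K_m$. The states that win within $k$ steps are given by $\mathcal{RA}^0(\rho,m)=\mathcal G_m$ and
$$\mathcal{RA}^{k+1}(\rho,m)=\mathcal{RA}^k(\rho,m)\cup\big(\mathcal K_m\cap\operatorname{Pre}_\rho(\mathcal{RA}^k(\rho,m))\big).$$

Throughout, $c$ and $C$ are positive constants depending only on $n$, and $C_\theta$ depends only on $n$ and $\theta$. They may change from line to line. We write $\omega_n$ for the volume of the unit ball, with $\omega_0=1$, and $d_H$ for Hausdorff distance, with $d_H(\emptyset,\emptyset)=0$. For a nonmeasurable set, $\operatorname{vol}$ means inner Lebesgue measure.

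### B. The Discounted Bellman Equation

For $v:\mathbb R^n\to[-1,1]$ let $Pv(s)=\inf_u\sup_{d,\,|w|\le\rho}v(F(s,u,d)+w)$. The backup of [1] is
$$B_\gamma v=(1-\gamma)h+\gamma\max\{g,\min\{l,Pv\}\}. \tag{2}$$
It is monotone and satisfies $g\le B_\gamma v\le h$. For $\gamma\in[0,1)$ it is a contraction in the supremum norm, with fixed point $V^\rho_\gamma$. The undiscounted value $V^\rho$ is the decreasing limit of $B_1^kh$. We set
$$\mathcal{RA}_\gamma(\rho,m)=\{V_\gamma^\rho\le-m\}.$$
Adding $m$ to both margins adds $m$ to the fixed point, so this is the discounted set of [1] for the margins $l+m$ and $g+m$.

**Running Example** (1-D particle). Let $s_+=s+1$ and $\rho=0$. Take the target $[\frac34,1]$ and the constraint set $[-\frac12,-\frac14]\cup[\frac34,1]$, with signed distances clipped to $[-1,1]$ as margins. The reach-avoid set is $\{-\frac14\}\cup[\frac34,1]$, which has nonempty interior. The value is negative exactly on $(\frac34,1)$ and vanishes exactly at $-\frac14,\frac34,1$. In particular it is nowhere locally constant on its zero level set. Both hypotheses of [1, Theorem 1] therefore hold.

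## III. The Cost of Discounting

### A. From Discount Factors to Horizons

We begin with three propositions, proved in Appendix A. The first says that the discounted set contains every state that wins quickly and with some margin.

**Proposition 1** (Discount and Horizon). *If $m\ge0$, $\varepsilon>0$ and $2k(1-\gamma)\le\varepsilon$, then $\mathcal{RA}^k(\rho,m+\varepsilon)\subseteq\mathcal{RA}_\gamma(\rho,m)$.*

The second says that a state that wins against a slightly stronger adversary wins quickly against the original one. For $\delta>0$ define
$$\lambda(\rho,\delta)=\frac{\omega_{n-1}}{n2^{n-1}}\,\delta^{\frac{n+1}2}(2\rho+\delta)^{\frac{n-1}2},\qquad N(\rho,\delta)=1+\Big\lfloor\frac{\omega_n}{\lambda(\rho,\delta)}\Big\rfloor .$$
Note that $N(\rho,\delta)\le C/\lambda(\rho,\delta)$ when $\rho,\delta\le1$.

**Proposition 2** (Universal Horizon). *For all $\rho,m\ge0$ and $\delta>0$, we have $\mathcal{RA}(\rho+\delta,m)\subseteq\mathcal{RA}^{N(\rho,\delta)}(\rho,m)$.*

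The third says that one system cannot be this slow at many tightening levels. For fixed $\rho$ and $t\ge0$, write
$$W(t)=\mathcal{RA}(\rho+t,t),\qquad W_\gamma(t)=\mathcal{RA}_\gamma(\rho+t,t).$$

**Proposition 3** (Typical Horizon). *There is a function $\Gamma:(0,1]\to[1,\infty]$ such that, for each $\theta\in(0,1)$, we have $\Gamma\le C_\theta$ outside a set of measure at most $\theta$. Whenever $\Gamma(t)<\infty$ and $0<\delta\le1$,*
$$W(t+\delta)\subseteq\mathcal{RA}^k(\rho+t,\,t+\delta/2)\quad\text{for some}\quad k\le\begin{cases}\Gamma(t)\,\delta^{-(n-1)/2},&n\ge2,\\ \Gamma(t)\log(2/\delta),&n=1.\end{cases}$$

### B. Convergence of Discounted Reach-Avoid Sets

Let $\Delta_\gamma=(1-\gamma)^{2/(n+1)}$ for $n\ge2$, and $\Delta_\gamma=(1-\gamma)\log\frac2{1-\gamma}$ for $n=1$.

**Theorem 1** (Quantitative Conservativeness). *For every system and every $\rho\in[0,1]$, the following hold.*

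*(a) The sets $\mathcal{RA}_\gamma(\rho,0)$ increase with $\gamma\in[0,1)$ and lie in $\mathcal{RA}(\rho,0)$. Their union is $\mathcal G_0\cup\{V^\rho<0\}$. They converge to $\mathcal{RA}(\rho,0)$ in Hausdorff distance if and only if this union is dense in $\mathcal{RA}(\rho,0)$.*

*(b) If $2N(\rho,\delta)(1-\gamma)\le m$, then $\mathcal{RA}(\rho+\delta,m)\subseteq\mathcal{RA}_\gamma(\rho,0)$. In particular, for every $\gamma\in[0,1)$,*
$$\mathcal{RA}(\rho+\delta_\gamma,\delta_\gamma)\subseteq\mathcal{RA}_\gamma(\rho,0)\subseteq\mathcal{RA}(\rho,0),$$
*where, omitting the second term when $\rho=0$,*
$$\delta_\gamma=C\min\Big\{(1-\gamma)^{\frac1{n+1}},\ \rho^{-\frac{n-1}{n+3}}(1-\gamma)^{\frac2{n+3}}\Big\}.$$

*(c) Let $\theta\in(0,1)$ and $\gamma\in[0,1)$. For all $t\in(0,1]$ outside a set of measure at most $\theta$,*
$$\operatorname{vol}\big(W(t)\setminus W_\gamma(t)\big)\le C_\theta\Delta_\gamma,\qquad d_H\big(W_\gamma(t),W(t)\big)\le C_\theta\Delta_\gamma^{1/n}. \tag{3}$$
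*Moreover, for almost every fixed $t$, as $\gamma\to1$ the volume error is $O(\Delta_\gamma)$ and the Hausdorff error is $O((1-\gamma)^\alpha)$ for every $\alpha<\frac2{n(n+1)}$.*

The proof is in Appendix A. Part (b) lets a designer choose $\gamma$ from the dimension and an acceptable tolerance, with no knowledge of $F$. Part (c) compares the discounted and exact sets of the *same* problem. Its exceptional set cannot be removed, as the running example and Section IV-A show at $t=0$.

**Running Example** (1-D particle). By part (a), the discounted set is $[\frac34,1]$ for every $\gamma$, and the Hausdorff error is always $1$. The convergence claim of [1, Theorem 1] thus fails under its stated hypotheses. The argument there uses the stronger property that $\{V^0<0\}$ is dense in the reach-avoid set, and part (a) recovers the claim under that property.

### C. Other Backups at Finite Precision

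We now ask whether another Bellman equation can do better. Fix $\rho$ and $\gamma\in(0,1)$. A *monotone contractive backup* is a map $\Psi:[-1,1]^3\to[-1,1]$ that is nondecreasing and $\gamma$-Lipschitz in its last argument. Its value is the unique solution of $V_\Psi=\Psi(l,g,PV_\Psi)$. This class contains (2). It also contains the backup of [4], [5], which in our sign convention is
$$\Psi_0(l,g,v)=\max\{g,\min\{l,\gamma v\}\}.$$

Suppose that $V_\Psi$ is learned with uniform error at most $\eta\in(0,\frac19]$, and that a state is accepted when its learned value is at most $b$. Call $(\Psi,b)$ *sound* if, for every system, $V_\Psi>b+\eta$ outside $\mathcal{RA}(\rho,0)$. This says that no such error can cause a false acceptance. The states certain to be accepted form the set $S=\{V_\Psi\le b-\eta\}$. Put $H=\log\eta/\log\gamma$.

For the lower bounds, call a system *elementary* if it has no inputs $u,d$ and if $F,l,g$ are $C$-Lipschitz. We first state that Theorem 1 is tight for (2), and then treat general backups. Both proofs are in Appendix B.

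**Theorem 2** (Optimality of the Rates).

*(a) Let $\rho\in[0,\frac1{64}]$, $\delta\in(0,\frac1{64}]$ and $m\in(0,1]$. There is an elementary system for which $\mathcal{RA}(\rho+\delta,m)\not\subseteq\mathcal{RA}_\gamma(\rho,0)$ whenever $N(\rho,\delta)(1-\gamma)\ge Cm$.*

*(b) Let $n\ge2$, $\rho=0$ and $\gamma\in[0,1)$. There is an elementary system such that, for every $t\in(0,\frac1{64}]$,*
$$\operatorname{vol}\big(W(t)\setminus W_\gamma(t)\big)\ge c\Delta_\gamma,\qquad d_H\big(W_\gamma(t),W(t)\big)\ge c\Delta_\gamma^{1/n}.$$

**Theorem 3** (Optimal Recovery at Finite Precision).

*(a) The pair $(\Psi_0,-2\eta)$ is sound. For every system, $\mathcal{RA}(\rho+\delta,3\sqrt\eta)\subseteq S$ whenever $N(\rho,\delta)\le H/2$.*

*(b) Let $\rho\in[0,\frac1{64}]$ and $\delta\in(0,\frac1{64}]$ satisfy $N(\rho,\delta)\ge CH$. There is an elementary system on which every sound pair $(\Psi,b)$ has $\mathcal{RA}(\rho+\delta,1)\not\subseteq S$.*

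For small $\rho$ and large $H$, the disturbance radius that must be given up is therefore of order exactly
$$\min\big\{H^{-1/n},\ \rho^{-\frac{n-1}{n+1}}H^{-\frac2{n+1}}\big\}.$$
At fixed $\gamma$, this decreases only as a power of $1/\log(1/\eta)$, even for backups that are exact at $\eta=0$.

## IV. Examples and Validation

### A. 1-D Particle: No Rate at a Prescribed Level

Let $\rho=0$ and $s_+=s+\nu(s)$, where $\nu$ is Lipschitz and nondecreasing, vanishes for $s\le0$, and takes values in $(0,\frac14]$ for $s>0$. Take $l=\frac12-s$ and $g=|s|-1$, clipped to $[-1,1]$. The reach-avoid set is $(0,1]$ and $\{V^0<0\}=(0,1)$, so the discounted sets converge.

Suppose that $0<\varepsilon\le\frac18$ and $\nu(2\varepsilon)\le\varepsilon(1-\gamma)/2$. A trajectory from $s\in(0,\varepsilon]$ has its first $k\ge2/(1-\gamma)$ states in $[0,2\varepsilon]$, where $l\ge\frac14$. At these states (2) gives
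$$V^0_\gamma(s)\ge\tfrac14(1-\gamma)+\gamma\min\{\tfrac14,V^0_\gamma(s_+)\}.$$
The initial value is therefore at least $\frac14-\frac54\gamma^k\ge\frac14-\frac54e^{-2}>0$, and the Hausdorff error is at least $\varepsilon$. Making $\nu$ flat enough at $0$ makes convergence arbitrarily slow. Any general rate must thus allow either a tightening, as in Theorem 1(b), or exceptional levels, as in Theorem 1(c).

### B. $n$-D Track: The Extremal Systems

Our lower bounds use a system whose state tours a horizontal grid and descends one level after each tour. The adversary cannot profit from pushing it off the grid, because a large sideways push leaves too little force to hold it up.

Write $s=(y,z)\in\mathbb R^{n-1}\times\mathbb R$. Fix $\delta\in(0,\frac1{64}]$, $m\in(0,1]$ and a nonincreasing $1$-Lipschitz function $\varphi:\mathbb R\to[0,\frac1{64}]$. Put
$$z_j=2j\delta,\qquad a=8\sqrt{(\sup\varphi+\delta)\delta}\le\tfrac14 .$$
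The grid $a\mathbb Z^{n-1}\cap[0,\frac1{4\sqrt n}]^{n-1}$ has $p\ge(4\sqrt n\,a)^{-(n-1)}$ points. List them as $y_0,\dots,y_{p-1}$ with $|y_{i+1}-y_i|\le2a$, indices taken modulo $p$. To do so, take a Hamiltonian path of the grid, go out along its even positions and return along its odd ones.

Kirszbraun's theorem [13] states that a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant. We define three functions.

- Set $Y=y_{i+1}$ on $\mathbb B(y_i,a/4)$. This is $10$-Lipschitz. Extend it by Kirszbraun's theorem and project its values onto $\mathbb B(0,\frac14)$.
- Let $\chi(y)$ be $\frac8a\operatorname{dist}(y,\{y_0,\dots,y_{p-2}\})-1$ clipped to $[0,1]$, with $\chi\equiv1$ if $p=1$. Then $2\delta\chi$ is $2$-Lipschitz.
- Let $\sigma(z)=z_j$ on $[z_j,z_j+\delta]$ for $j\in\mathbb Z$, interpolated linearly. Then $\sigma$ is nondecreasing and $2$-Lipschitz, and $\sigma(z)\ge z-\delta$.

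The dynamics are
$$F(y,z)=\big(Y(y),\ \sigma(z)-\varphi(\sigma(z))-2\delta\chi(y)\big). \tag{4}$$
Let $l$ be $3+32z$ clipped to $[-m,1]$, and let $g_0$ be $2|s|-2$ clipped to $[-1,1]$. Thus $l=1$ for $z\ge-\frac1{16}$, $l=-m$ for $z\le-\frac18$, and $g_0=-1$ on $\mathbb B(0,\frac12)$. For $0\le z_j\le\frac14$ put
$$X_j=\{|y|\le\tfrac9{32},\ -\tfrac14\le z\le z_j+\delta\}\subseteq\mathbb B(0,\tfrac12).$$

**Proposition 4** (Slow but Certain Descent). *Consider (4) with disturbance radius $r$, and let $0\le z_j\le\frac14$.*

*(i) If $r\le\varphi(z_j)+\delta$, every trajectory from $X_j$ reaches $\{z\le-\frac18\}$ without leaving $X_j$.*

*(ii) If $r\ge\varphi(z_j)$, the adversary can send any point of the cylinder $\mathbb B(y_i,a/8)\times[z_j,z_j+\delta]$, for $i\le p-2$, to $(y_{i+1},z_j)$. It can also send $(y_{p-1},z_j)$ to $(y_0,z_{j-1})$.*

The proof is in Appendix B.

## V. Conclusion

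We have bounded the loss caused by discounting in reach-avoid learning without any regularity assumption on the dynamics, and shown that the bounds have the best possible order. The lower bounds are worst-case statements, in which the system may depend on the accuracy considered. We do not know whether a single system attains the almost-everywhere rates of Theorem 1(c), or how much smoother dynamics would improve the exponents.

## Appendix A: Proofs of the Upper Bounds

*Proof of Proposition 1.* Put $m'=m+\varepsilon$. We may assume $m'\le1$. The numbers $b_k=1-\gamma^k(1+m')$ are nondecreasing, with $b_0=-m'$. We claim that $V_\gamma^\rho\le b_k$ on $\mathcal{RA}^k(\rho,m')$. For $k=0$ this follows from $V^\rho_\gamma\le h$. At a state added in step $k+1$ we have $g\le-m'\le b_k$ and $PV^\rho_\gamma\le b_k$, so (2) gives $V^\rho_\gamma\le1-\gamma+\gamma b_k=b_{k+1}$. Finally,
$$b_k=-m'+(1-\gamma^k)(1+m')\le-m'+2k(1-\gamma)\le-m.\qquad\blacksquare$$

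Both horizon bounds come from the next lemma.

**Lemma 1** (Lens Packing). *Let $r,m\ge0$, $\delta>0$ and $R=(r+\delta)/2$. Let $A_0\supseteq\mathcal G_m$ and $A_{k+1}=A_k\cup(\mathcal K_m\cap\operatorname{Pre}_r(A_k))$, and suppose that all $A_k$ lie in a bounded set $A_*$. Put*
$$\Sigma=\{x:\operatorname{dist}(x,A_*^c)\ge R,\ \operatorname{dist}(x,A_0^c)\le R\}.$$
*Then $\mathcal{RA}(r+\delta,m)\subseteq A_{1+\lfloor\operatorname{vol}\Sigma/\lambda(r,\delta)\rfloor}$.*

*Proof.* Call $k$ *stalled* if $E_{r+\delta}(A_{k+1})\subseteq E_r(A_k)$. In that case
$$\mathcal K_m\cap\operatorname{Pre}_{r+\delta}(A_{k+1})\subseteq\mathcal K_m\cap\operatorname{Pre}_r(A_k)\subseteq A_{k+1},$$
so $\mathcal{RA}(r+\delta,m)\subseteq A_{k+1}$ by (1). It suffices to show that at most $\operatorname{vol}\Sigma/\lambda(r,\delta)$ indices are not stalled.

For each such $k$ there are points $x_k$ and $x_k'$ with
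$$\mathbb B(x_k,2R)\subseteq A_{k+1},\qquad x_k'\notin A_k,\qquad |x_k-x_k'|\le r.$$
Consider the lens $\Lambda_k=\mathbb B(x_k,R)\cap\mathbb B(x_k',R)$. Every $x\in\Lambda_k$ has $\mathbb B(x,R)\subseteq A_*$ and is within $R$ of $x_k'\notin A_0$. Hence $\Lambda_k\subseteq\Sigma$.

If $j<k$ are both not stalled, then $\mathbb B(x_j,2R)\subseteq A_k$, so $|x_j-x_k'|>2R$. The balls $\mathbb B(x_j,R)$ and $\mathbb B(x_k',R)$ are then disjoint, and so are $\Lambda_j$ and $\Lambda_k$.

Each lens contains a double cone centered at the midpoint of $x_k$ and $x_k'$, with half-height $R-r/2=\delta/2$ and base radius $\sqrt{R^2-r^2/4}=\frac12\sqrt{\delta(2r+\delta)}$. Its volume is $\lambda(r,\delta)$, and the count follows. $\blacksquare$

*Proof of Proposition 2.* Apply Lemma 1 with $r=\rho$, $A_0=\mathcal G_m$ and $A_*=\mathbb B(0,1)\supseteq\Sigma$. $\blacksquare$

We next recall the weak-type maximal inequality. For nonincreasing $\mu:[0,\infty)\to[0,\omega_n]$, let $\mu^*(t)=\sup_{\delta>0}(\mu(t)-\mu(t+\delta))/\delta$. Then, for $L>0$,
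$$\{\mu^*>L\}\ \text{ has outer measure at most }\ 5\omega_n/L. \tag{5}$$
Indeed, this set is covered by intervals on which $\mu$ drops by more than $L$ times the length. Any disjoint subfamily has total length at most $\omega_n/L$, and Vitali's covering lemma gives (5).

*Proof of Proposition 3.* The open sets
$$I(t)=\{x:\operatorname{dist}(x,W(t)^c)>(\rho+t)/2\}\subseteq\mathbb B(0,1)$$
shrink as $t$ grows. Let $\mu(t)=\operatorname{vol}I(t)$. Fix $t\in(0,1]$ with $\mu^*(t)<\infty$, and put $r=\rho+t$ and $\delta_j=2^{-j}$. We construct integers $k_j$ such that
$$W(t+\delta_j)\subseteq\mathcal{RA}^{k_j}(r,t+\delta_j). \tag{6}$$
Since $W(t+1)=\emptyset$, we can take $k_0=0$.

For $j\ge1$, apply Lemma 1 with
$$\delta=\delta_j,\qquad m=t+\delta_j,\qquad A_0=W(t+2\delta_j)\cup\mathcal G_m,\qquad A_*=W(t).$$
The iterates stay in $A_*$ by (1). By (6) for $j-1$ we have $A_0\subseteq\mathcal{RA}^{k_{j-1}}(r,m)$, and hence $A_i\subseteq\mathcal{RA}^{k_{j-1}+i}(r,m)$ for all $i$. Since $r/2<R\le(r+2\delta_j)/2$, we have $\Sigma\subseteq I(t)\setminus I(t+2\delta_j)$, so $\operatorname{vol}\Sigma\le2\delta_j\mu^*(t)$. Also $\mathcal{RA}(r+\delta_j,m)=W(t+\delta_j)$. The lemma therefore gives (6) with
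$$k_j-k_{j-1}\le1+\frac{2\delta_j\mu^*(t)}{\lambda(r,\delta_j)}\le C(1+\mu^*(t))\,(t\delta_j)^{-\frac{n-1}2}.$$

Given $\delta\in(0,1]$, choose $J\ge1$ with $\delta/2\le\delta_J<\delta$. By (6), $W(t+\delta)\subseteq\mathcal{RA}^{k_J}(r,t+\delta/2)$. The bounds on the increments form a geometric series for $n\ge2$, and are $J\le\log_2(2/\delta)$ equal terms for $n=1$. The required estimate for $k_J$ follows with
$$\Gamma(t)=C(1+\mu^*(t))\,t^{-(n-1)/2}.$$
By (5), the set where $t\le\theta/2$ or $\mu^*(t)>10\omega_n/\theta$ has outer measure at most $\theta$. Outside it, $\Gamma\le C_\theta$. $\blacksquare$

*Proof of Theorem 1.* (a) Since $B_1v\le h$, the function $B_\gamma v$ is nonincreasing in $\gamma$. Iterating from $h$ and using monotonicity shows that $V_\gamma^\rho$ is nonincreasing in $\gamma$. It also gives $B_\gamma^{k+1}h\ge(1-\gamma)h+\gamma B_1^{k+1}h$, and in the limit
$$V_\gamma^\rho\ge(1-\gamma)h+\gamma V^\rho .$$
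A state with $V^\rho_\gamma\le0$ thus has $h\le0$ or $V^\rho<0$.

Conversely, $\mathcal G_0$ lies in every discounted set, because $V^\rho_\gamma\le h$. Induction on $k$ gives $\{B_1^kh<-m\}\subseteq\mathcal{RA}^k(\rho,m)$. A state with $V^\rho<0$ therefore lies in $\mathcal{RA}^k(\rho,m)$ for some $k$ and some $m>0$. It belongs to $\mathcal{RA}(\rho,0)$, and by Proposition 1 to $\mathcal{RA}_\gamma(\rho,0)$ for $\gamma$ near $1$. This identifies the union and proves conservativeness.

The union is bounded, so for each $\varepsilon>0$ it contains a finite $\varepsilon$-net. This net lies in $\mathcal{RA}_\gamma(\rho,0)$ for $\gamma$ near $1$. The discounted sets thus converge to their union in Hausdorff distance, which gives the criterion.

(b) The first claim combines Propositions 1 and 2. For the second, we may assume $\delta_\gamma\le1$, since otherwise the left-hand set is empty. For $\delta\le1$,
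$$\frac{\delta}{N(\rho,\delta)}\ge c\max\big\{\delta^{n+1},\ \delta^{\frac{n+3}2}\rho^{\frac{n-1}2}\big\}.$$
At $\delta=\delta_\gamma$ this is at least $2(1-\gamma)$, provided the constant in $\delta_\gamma$ is large enough.

(c) If $\Gamma(t)<\infty$, then
$$W\big(t+4\Gamma(t)\Delta_\gamma\big)\subseteq W_\gamma(t)\subseteq W(t). \tag{7}$$
The right inclusion follows as in (a): a state with $V_\gamma^{\rho+t}\le-t$ has $h\le-t$ or $V^{\rho+t}<-t$, and in either case lies in $W(t)$. For the left inclusion put $\delta=4\Gamma(t)\Delta_\gamma$, which we may assume is at most $1$. The integer $k$ of Proposition 3 satisfies $4k(1-\gamma)\le\delta$. For $n\ge2$ this holds because $\delta^{(n+1)/2}\ge4\Gamma(t)(1-\gamma)$, and for $n=1$ because $\delta\ge1-\gamma$. Proposition 1 with $\varepsilon=\delta/2$ now gives (7).

It remains to compare $W(t+\delta)$ with $W(t)$. For the volume, let $\mu_1(t)=\operatorname{vol}W(t)$. Inner measure is superadditive, so
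$$\operatorname{vol}\big(W(t)\setminus W(t+\delta)\big)\le\mu_1(t)-\mu_1(t+\delta)\le\delta\mu_1^*(t). \tag{8}$$

For the distance, let $0<\varepsilon\le2$ and cover the unit ball by at most $C\varepsilon^{-n}$ sets $Q$ of diameter at most $\varepsilon$. For each $Q$ that meets $W(0)$, let $\tau_Q=\sup\{t:W(t)\cap Q\ne\emptyset\}$. The set $Z(\varepsilon,\delta)=\bigcup_Q[\tau_Q-\delta,\tau_Q]$ has measure at most $C\delta\varepsilon^{-n}$. If $t\notin Z(\varepsilon,\delta)$ and $Q$ meets $W(t)$, then $\tau_Q>t+\delta$, so $Q$ meets $W(t+\delta)$. Hence
$$d_H\big(W(t+\delta),W(t)\big)\le\varepsilon\qquad\text{for }t\notin Z(\varepsilon,\delta). \tag{9}$$

To prove (3), discard a set of measure at most $\theta/2$ outside which both $\Gamma$ and $\mu_1^*$ are at most $C_\theta$. Take $\delta=4C_\theta\Delta_\gamma$ and $\varepsilon=(2C\delta/\theta)^{1/n}$. The volume bound follows from (7) and (8). If $\varepsilon\le2$, discard $Z(\varepsilon,\delta)$ as well and use (7) and (9). If $\varepsilon>2$, the distance bound is automatic, since $W(t)\neq\emptyset$ implies $\emptyset\ne\mathcal G_t\subseteq W_\gamma(t)$.

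Finally, $\Gamma$ and $\mu_1^*$ are finite almost everywhere. By the Borel–Cantelli lemma, almost every $t$ lies in only finitely many of the sets $Z(2^{-j},j^{-2}2^{-jn})$. For such $t$, (9) and monotonicity give $d_H(W(t+\delta),W(t))=O(\delta^\beta)$ for every $\beta<1/n$. Together with (7) and (8), this proves the last assertion. $\blacksquare$

## Appendix B: Proofs of Optimality

*Proof of Proposition 4.* Part (ii) follows from (4) with $w=(0,\varphi(z_j))$.

For (i), define the *level* of $(y,z)$ as the least integer $k$ with $z\le z_k+\delta$. Consider a step from level $k\le j$ with disturbance $w=(w_y,w_z)$, and put $\varphi_k=\varphi(z_k)$. Then $|w|\le r\le\varphi_k+\delta$. Since $\sigma(z)\le z_k$ and $x\mapsto x-\varphi(x)$ is increasing,
$$z_+\le z_k-\varphi_k-2\delta\chi(y)+w_z\le z_k+\delta .$$
So the level never rises.

If the level does not fall, then $z_+>z_k-\delta$. This forces $\chi(y)<1$ and $w_z>\varphi_k-\delta$. The first inequality puts $y$ in $\mathbb B(y_i,a/4)$ for some $i\le p-2$. If $\varphi_k\ge\delta$, the second gives
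$$|w_y|^2\le(\varphi_k+\delta)^2-(\varphi_k-\delta)^2=4\varphi_k\delta,$$
while if $\varphi_k<\delta$ we have $|w_y|^2\le4\delta^2$. In both cases $|w_y|\le a/4$, so $y_+\in\mathbb B(y_{i+1},a/4)$. These balls are disjoint, so at most $p-1$ such steps occur in a row. The level therefore tends to $-\infty$.

Lastly, $r\le\frac1{32}$ gives $|y_+|\le\frac9{32}$. While $z>-\frac18$, we also have $z_+\ge z-3\delta-\frac1{64}-r>-\frac14$. The trajectory thus stays in $X_j$ up to and including its arrival. $\blacksquare$

We will use one consequence of (2). Wherever $l=1$, the fixed point satisfies $V_\gamma\ge1-\gamma+\gamma PV_\gamma$. So if $s_0,\dots,s_k$ is a possible trajectory of an elementary system and $l=1$ at $s_0,\dots,s_{k-1}$, then
$$V_\gamma(s_0)\ge1-\gamma^k\big(1-V_\gamma(s_k)\big). \tag{10}$$

*Proof of Theorem 2.* (a) Take (4) with $\varphi\equiv\rho$ and $g=g_0$. Let $j=\lfloor1/(8\delta)\rfloor$ and $s_0=(y_0,z_j)$. By Proposition 4(i), $s_0\in\mathcal{RA}(\rho+\delta,m)$. By Proposition 4(ii), an adversary of radius $\rho$ can lead the state through every grid point at the heights $z_j,\dots,z_0$. This gives
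$$N_0=p(j+1)\ge\frac{c}{\delta\,((\rho+\delta)\delta)^{(n-1)/2}}\ge c\,N(\rho,\delta) \tag{11}$$
consecutive states with $(l,g)=(1,-1)$.

Since $l\ge-m$, the backup preserves the inequality $v\ge-m$, so $V^\rho_\gamma\ge-m$ everywhere. If $N_0(1-\gamma)\ge m$, then (10) gives $V^\rho_\gamma(s_0)\ge1-e^{-m}(1+m)>0$.

(b) Take $m=1$, let $\varphi(z)$ be $\frac1{64}-\frac z2$ clipped to $[0,\frac1{64}]$, and set
$$g=\max\{g_0,\,-\varphi(z)-2\delta\}.$$
Now $p\ge c\,\delta^{-(n-1)/2}$. Put $\delta=c_0\Delta_\gamma$, so that $1-\gamma=(\delta/c_0)^{(n+1)/2}$. For $c_0>0$ small enough in terms of $n$, we have $\delta\le\frac1{64}$, $p\ge2$, and $k(1-\gamma)\ge2\delta$ for $k=\lfloor p/2\rfloor$.

Given $t\in(0,\frac1{64}]$, let $j\ge0$ be least with $\varphi(z_j)\le t$. Then $j\le J:=\lceil1/(64\delta)\rceil$, $z_j\le\frac1{16}$, and
$$\varphi(z_j)\le t\le\varphi(z_j)+\delta .$$
On $X_j$ we have $g\le-\varphi(z_j)-\delta\le-t$. Proposition 4(i) therefore gives $X_j\subseteq W(t)$.

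*Volume.* Let $s$ lie in a cylinder of Proposition 4(ii) with $i\le p-1-k$. In $k$ steps the adversary can lead $s$ to $(y_{i+k},z_j)$, where $V_\gamma^t\ge g\ge-t-2\delta$. By (10),
$$V_\gamma^t(s)\ge1-e^{-2\delta}(1+t+2\delta)>-t. \tag{12}$$
These cylinders are disjoint and lie in $X_j$, hence in $W(t)\setminus W_\gamma(t)$. Their total volume is at least $\frac p2\,\omega_{n-1}(a/8)^{n-1}\delta\ge c\delta$.

*Distance.* So far we have used $F$ only on $\mathbb B(0,\frac12)$. We now redefine it elsewhere, independently of $t$. Let $q=(\frac34,0,\dots,0,-\frac1{32})$. The ball $\mathbb B(q,\frac1{32})$ is at distance more than $\frac15$ from $\mathbb B(0,\frac12)$, and on it $l=1$ and $g\le-\frac1{64}$.

Put $M=\lceil\delta^{-1/n}\rceil$ and $\varepsilon=1/(32\sqrt n\,M)$. List the grid $q+\varepsilon\{0,\dots,M-1\}^n$ lexicographically as $q_0,q_1,\dots$. It has at least $1/\delta\ge J+1$ points, and each $\mathbb B(q_i,\varepsilon/4)$ lies in $\mathbb B(q,\frac1{32})$. Define
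$$F=(y_0,\ z_i-\varphi(z_i))\quad\text{on }\mathbb B(q_i,\varepsilon/4),\qquad 0\le i\le J.$$
The lexicographic order gives $|i-i'|\le nM^{n-1}|q_i-q_{i'}|/\varepsilon$. Since $\delta M^n\le2^n$, it follows that $|z_i-z_{i'}|\le C|q_i-q_{i'}|$. Thus $F$ is $C$-Lipschitz on the union of these balls and $\mathbb B(0,\frac12)$. Extend it to $\mathbb R^n$ by Kirszbraun's theorem.

With disturbance radius $t$, every successor of $q_j$ lies in $X_j$, so $q_j\in W(t)$. Every point of $\mathbb B(q_j,\varepsilon/4)$ has $(y_0,z_j)$ as a possible successor. By (10) and (12), $V_\gamma^t>-t$ on this whole ball. Hence $\operatorname{dist}(q_j,W_\gamma(t))\ge\varepsilon/4\ge c\delta^{1/n}$. $\blacksquare$

*Proof of Theorem 3.* (a) Suppose that $v\ge0$ outside $\mathcal{RA}(\rho,0)$, and let $s$ lie outside that set. By (1), either $g(s)>0$, or else $l(s)>0$ and $Pv(s)\ge0$. In both cases $\Psi_0(l,g,Pv)\ge0$ at $s$. Iterating from $v=0$ shows that $V_{\Psi_0}\ge0>-\eta$ outside $\mathcal{RA}(\rho,0)$, which is soundness.

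Induction on $k$, as in Proposition 1, gives $V_{\Psi_0}\le-m\gamma^k$ on $\mathcal{RA}^k(\rho,m)$. Take $m=3\sqrt\eta$ and $k=N(\rho,\delta)\le H/2$. Then $m\gamma^k\ge3\eta$, and Proposition 2 gives the inclusion.

(b) We combine (11) with the comparison of trajectories used in [8, Lemma 4]. The map $\psi(v)=\Psi(1,-1,v)$ is a nondecreasing $\gamma$-contraction of $[-1,1]$. Let $v_*$ be its fixed point.

First take $F\equiv0$ with the margins $l,g_0$ of Section IV-B. The ball $\mathbb B(0,\rho)$ is invariant and has $(l,g)=(1,-1)$. On it $V_\Psi=v_*$, and the target is never reached. Soundness therefore forces $v_*>b+\eta$.

Now take the system in the proof of Theorem 2(a) with $m=1$, so that $s_0\in\mathcal{RA}(\rho+\delta,1)$. By (11), the hypothesis gives $N_0\ge H$ when $C$ is large enough. Along the adversary's trajectory, $V_\Psi(s_i)\ge\psi(V_\Psi(s_{i+1}))$ for $i<N_0$. Hence
$$V_\Psi(s_0)\ge\psi^{N_0}(-1)\ge v_*-2\gamma^{N_0}\ge v_*-2\eta>b-\eta,$$
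and $s_0\notin S$. $\blacksquare$
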